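\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\cl}{cl}

\title{Focal points and their M\"obius transforms\\ in almost linear time after polynomial preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Dempster-Shafer Theory, the commonality and conjunctive weight functions only need to be known on the set $M$ of focal points, i.e.\ on the intersections of focal sets. On a frame of size $n$, the Efficient M\"obius Transformations compute them in $O(n|M|)$ arithmetic operations. However, one must first find $M$ and the arrows along which these operations take place, which can cost much more.
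In this paper, we show that for $K$ focal sets and any fixed $\delta>0$, both can be found in expected time $O(n^{1+\delta}\log K\cdot|M|)$, plus a polynomial in $n$ and $K$ whose degree depends on $\delta$. The algorithm is randomized, always correct, and keeps its output in memory. It does not treat set operations as having unit cost. So, once $|M|$ exceeds a polynomial in the size of the input, the whole computation is almost linear in the size of the output.
More generally, the result holds in any finite distributive lattice encoded as a product of $d$ chains, with $d$ in place of $n$ and one more logarithmic factor. It applies to concept lattices, face lattices and lcm-lattices, together with their Hasse diagrams. We also show that, up to a quasi-polynomial additive term, $O(K^\delta)$ additions and subtractions per focal point suffice to obtain the commonality function from the masses.
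\end{abstract}

\section{Introduction}

In Dempster-Shafer Theory (DST) \cite{shafer}, a source of evidence is described by a \textit{mass function} on the subsets of a frame $\Omega$ of size $n$. The subsets of nonzero mass are its \textit{focal sets}. Sources are conveniently combined through other representations, such as the commonality function or the conjunctive weight function \cite{denoeux}, which are obtained from the masses by zeta and M\"obius transforms. The Fast M\"obius Transform \cite{kennes} computes them in $O(n2^n)$ operations, however few the focal sets are.

Chaveroche, Davoine and Cherfaoui \cite{focal,emt} showed that these transforms can be restricted to the set $M$ of \textit{focal points}, which are the intersections of focal sets. Their \textit{Efficient M\"obius Transformations} (EMT) use $O(n|M|)$ arithmetic operations, as do the circuits of Bj\"orklund et al.\ \cite{bjorklund}. Two other costs remain. Given $K$ focal sets, the procedure of \cite{emt} finds $M$ with $O(K|M|)$ set operations. Then, for each focal point $X$ and each $\omega\in\Omega$, it has to ``bridge a gap'', i.e.\ to find the smallest focal point containing $X\cup\{\omega\}$. The average cost of this search appears in \cite{emt} as a factor $\epsilon$, for which no general bound is given.

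Outside DST, the same computation is known as the construction of a concept lattice, or as the listing of closed itemsets or of maximal bicliques. Nourine and Raynaud \cite{nourine} spend $O((n+K)K)$ time per element of $M$, where the roles of $n$ and $K$ may be exchanged; see also \cite{gely}. Mary and Strozecki \cite{mary} obtain delay $O(nK)$ in polynomial space. Kaibel and Pfetsch \cite{kaibel} build face lattices in time $O(\alpha\min\{n,K\})$ per face, where $\alpha$ is the number of incidences. Fast matrix multiplication gives delay $O((n+K)^{2.094})$ through maximal cliques, after polynomial preprocessing \cite{comin}. Packing sets into machine words can divide some of these bounds by the word length. Apart from that, they are all at least of order $nK$ on dense inputs, whereas a focal point has only $n$ entries. Capelli and Strozecki \cite{capelli} ask whether the dependence on $K$ can be avoided after polynomial preprocessing.

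In this paper, we bring the cost per focal point almost down to $n$. For every real $t\geq1$, we find all focal points and bridge all gaps in expected time
\[
O\big(n^{1+1/t}\log(nK)\log n\cdot|M|\;+\;n^3K^t\log^2K\big).
\]
The second term does not depend on $|M|$, which may be exponential in the size of the input. When the first term dominates, the factor $\epsilon$ is thus $n^{1/t}$ up to logarithms. This includes the search for the focal points and the handling of the sets themselves. In a general distributive lattice, $n$ is replaced by the \textit{width} of the set of join-irreducible elements, which may be much smaller than their number.

Two ideas make this possible. First, for all but polynomially many focal points $X$, there is a short list of elements outside $X$ that meets every focal set containing $X$. Hence each entry of an unknown focal point above $X$ can be read from a few known ones, without consulting the focal sets. Second, reading $O(\log n)$ entries on average is enough to decide whether this focal point is already known. All $n$ entries are read only when it is new.

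Some ingredients come from earlier work. Adding one coordinate at a time is the classical incremental method \cite{nourine}, and our criterion for a focal point to be new is the prefix-preserving test of \cite{uno}. The tree that produces our short lists distinguishes frequent from rare elements, in the spirit of the subset query structures of \cite{cip}. On $2^\Omega$, the transformation that we build is the one of \cite{bjorklund,emt}. Faster transforms for particular lattices are given in \cite{kaski,perles}.

Section \ref{sec:background} fixes the notation. Section \ref{sec:method} presents our procedure and our results. Section \ref{sec:discussion} discusses their use and their limits, in general and in DST, and Section \ref{sec:conclusion} concludes. The longer proofs are in Appendix \ref{sec:proofs}.

\section{Background of our method}\label{sec:background}

\subsection{Zeta and M\"obius transforms}

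Let $M$ be a finite partially ordered set, and let $f$ map $M$ to an abelian group. The \textit{zeta transform} of $f$ in $(M,\geq)$ is
\[
g(X)=\sum_{Y\geq X}f(Y),\qquad X\in M,
\]
and $f$ is the \textit{M\"obius transform} of $g$. The transforms in $(M,\leq)$ are defined dually.

\subsection{Distributive lattices as sets of vectors}\label{sec:vectors}

Let $P$ be a finite distributive lattice, and partition its join-irreducible elements into $d$ chains. By Dilworth's theorem \cite{dilworth}, $d$ can be taken equal to their width. We encode $x\in P$ by the vector whose $i$-th coordinate counts the elements of the $i$-th chain that are less than or equal to $x$. This encoding is injective and turns meets into coordinatewise minima. From now on, $\leq$, $\wedge$ and $\vee$ act coordinatewise, and the input is a set
\[
S=\{s^1,\dots,s^K\}\subseteq\{0,\dots,h-1\}^d,\qquad d\geq2,\quad 2\leq h\leq K.
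\]
The condition $h\leq K$ is obtained by replacing the values in each coordinate by their ranks. We write $e_i$ for the $i$-th unit vector and $|x|$ for the sum of the coordinates of a vector $x$.

\begin{example}
For $P=2^\Omega$, we have $d=n$ and $h=2$, and $S$ consists of the indicator vectors of the focal sets.
\end{example}

\subsection{Focal points and gaps}

The set $M$ of \textit{focal points} consists of the meets of the nonempty subsets of $S$. We add an artificial element $\top=(h,\dots,h)$, which is the meet of the empty set. For $x\in\{0,\dots,h\}^d$, let
\[
S(x)=\{s\in S: s\geq x\},\qquad \cl(x)=\bigwedge S(x).
\]
We have $x\leq\cl(x)$, $S(\cl(x))=S(x)$ and $S(x\vee y)=S(x)\cap S(y)$. For $X,Y\in M\cup\{\top\}$, we have $X\leq Y$ if and only if $S(Y)\subseteq S(X)$. In particular, $X$ is determined by $S(X)$.

The $i$-th \textit{successor} of $X\in M$ is $X^{+i}=\cl(X+e_i)$, and we put $\top^{+i}=\top$. To bridge a gap is to find a successor. For $X\in M\cup\{\top\}$ and $0\leq a\leq h$, we also define the \textit{lift} $\lambda_k(X,a)=\cl(X\vee ae_k)$. Thus
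\begin{equation}\label{eq:sets}
S(X^{+i})=\{s\in S(X):s_i>X_i\},\qquad S(\lambda_k(X,a))=\{s\in S(X):s_k\geq a\}.
\end{equation}
Finally, the $i$-th \textit{label} of $X$ is the lexicographic minimum
\[
\ell_i(X)=\min\{(s^j_i,\,j): s^j\in S(X)\},
\]
where an empty minimum is $(h,0)$. Its first component is $X_i$. If $X\neq\top$, its second component names a member of $S(X)$ that attains this value.

\subsection{Model of computation}

We use a word RAM whose words can hold an address or an integer of size polynomial in $dK$, and which can draw a uniform integer from a given range in constant time. A vector occupies $d$ words, and we never operate on a whole vector at unit cost.

\section{Our construction of focal points}\label{sec:method}

\subsection{Preliminary results}

For $0\leq k\leq d$, let $M_k$ be the set of focal points of the form $\cl(x)$ with $x_i=0$ for all $i>k$. We have $\{\bigwedge S\}=M_0\subseteq M_1\subseteq\dots\subseteq M_d=M$. If $X=\cl(x)$ is such a focal point, then $x\leq(X_1,\dots,X_k,0,\dots,0)\leq X$, so that
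\begin{equation}\label{eq:prefix}
X=\cl(X_1,\dots,X_k,0,\dots,0)\qquad\text{for all }X\in M_k.
\end{equation}
For $k\geq1$ and $Z\in M_k$, let $\pi(Z)=\cl(Z_1,\dots,Z_{k-1},0,\dots,0)$. The map $\pi:M_k\to M_{k-1}$ is monotone. By \eqref{eq:prefix}, $\pi(Z)$ is the only element of $M_{k-1}$ that agrees with $Z$ on the first $k-1$ coordinates. We call $\pi^{-1}(X)$ the \textit{fibre} of $X\in M_{k-1}$.

\begin{lemma}[\textit{Fibres}]\label{lem:fibres}
Let $1\leq k\leq d$. For $X\in M\cup\{\top\}$, call $X,\,X^{+k},\,(X^{+k})^{+k},\dots,\top$ the $k$-path of $X$.
\begin{enumerate}[label=(\alph*)]
\item The $k$-path has at most $h+1$ terms, and $\lambda_k(X,a)$ is its first term whose $k$-th coordinate is at least $a$.
\item If $X\in M_k$ and $i\leq k$, then $X^{+i}\in M_k\cup\{\top\}$.
\item The fibre of $X\in M_{k-1}$ is the initial segment of its $k$-path formed by the terms that differ from $\top$ and agree with $X$ on the first $k-1$ coordinates.
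\end{enumerate}
\end{lemma}
\begin{proof}
(a) The $k$-th coordinate increases strictly along the path. By \eqref{eq:sets}, $\lambda_k(X,a)$ equals $X$ if $X_k\geq a$, and equals $\lambda_k(X^{+k},a)$ otherwise.

(b) By \eqref{eq:sets} and \eqref{eq:prefix}, $X^{+i}=\cl((X_1,\dots,X_k,0,\dots,0)+e_i)$.

(c) If $Z$ is in the fibre, then \eqref{eq:prefix} gives $Z=\lambda_k(X,Z_k)$, which is on the path. Conversely, all terms other than $\top$ are in $M_k$ by (b). Those that are in the fibre come first, because the path is increasing.
\end{proof}

A \textit{certificate} of $X\in M$ is a pair $(C,G)$, where $C$ is a set of coordinates and $G\subseteq S$, such that
\begin{equation}\label{eq:certificate}
S(X)=G\cup\bigcup_{c\in C}S(X^{+c}).
\end{equation}
The union need not be disjoint. We want $C$ to be short and $G$ to be empty almost always.

\begin{proposition}[\textit{Short certificates}]\label{prop:tree}
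Let $t\geq1$ and $0\leq k<d$. In time $O(d^2K^t\log K)$, one can build a tree $\mathcal T_k$ which, given $X\in M_k$, returns in time $O(d\log K)$ a certificate $(C_X,G_X)$ of $X$, where $G_X$ is given by a pointer. These certificates satisfy
\[
C_X\subseteq\{1,\dots,k\},\qquad |C_X|=O(d^{1/t}\log K),\qquad \sum_{X\in M_k}|G_X|=O(dK^t\log K).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:tree}.
\end{proof}

To recognize a focal point without reading all its coordinates, we use its \textit{$i$-key}, which is the pair $(X^{+i},\ell_i(X))$. Several focal points may share a key, but their join then shares it too.

\begin{lemma}[\textit{Keys are stable under joins}]\label{lem:keys}
If $Y,B\in M_k$ have the same $i$-key, then $B'=\cl(Y\vee B)$ belongs to $M_k$ and has this $i$-key as well.
\end{lemma}
\begin{proof}
Let $(U,(v,j))$ be the common key. The set $S(B')=S(Y)\cap S(B)$ contains $s^j$, so $B'\neq\top$, and $B'\in M_k$ by \eqref{eq:prefix}. The minimum defining $\ell_i(Y)$ is attained in the subset $S(B')$, so $\ell_i(B')=(v,j)$. The members of $S(B')$ with $s_i>v$ form the set $S(Y^{+i})\cap S(B^{+i})=S(U)$. Hence $(B')^{+i}=U$.
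\end{proof}

\subsection{The procedure}\label{sec:procedure}

Each focal point found so far has a \textit{record}, and so does $\top$. A record holds the $d$ coordinates, their prefix sums, the $d$ labels, and pointers to the successors already known. For each coordinate $i$, a \textit{register} maps $i$-keys to records. To \textit{register $Z$ for $i$} is to store $Z$ under its $i$-key, unless this key already holds an element $B$ with $|B|\geq|Z|$.

We start with the records of $\top$ and $\bigwedge S$, computed directly, and run stages $k=1,\dots,d$. At the end of stage $k$, every element of $M_k$ has a record, knows its $i$-th successor for all $i\leq k$, and is registered for all $i\leq k$.

Stage $k$ builds $\mathcal T_{k-1}$, and then treats the elements $X\in M_{k-1}$ by decreasing $|X|$. The treatment of $X$ establishes the above property for the whole fibre of $X$, whose elements are then called \textit{finished}. The element $\top$ is always finished. Since $\pi$ is monotone, the following holds when $X$ is treated:
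\begin{equation}\label{eq:order}
\text{if $Z\in M_k$, $Z\geq X$ and $Z_i>X_i$ for some $i<k$, then $Z$ is finished.}
\end{equation}
In particular, for $i<k$, the whole $k$-path of $X^{+i}$ is finished. By Lemma \ref{lem:fibres}(a), we can therefore find the record of
\[
U(i,a)=\lambda_k(X^{+i},a).
\]
These known elements give access to the element $Y=\lambda_k(X,a)$, which may be unknown. By \eqref{eq:sets}, we have $S(U(i,a))=\{s\in S(Y):s_i>X_i\}$. Hence, for $i<k$,
\begin{equation}\label{eq:U}
U(i,a)=Y\ \text{ if }Y_i>X_i,\qquad U(i,a)=Y^{+i}\ \text{ if }Y_i=X_i.
\end{equation}
Moreover, let $(C,G)$ be a certificate of $X$ with $C\subseteq\{1,\dots,k-1\}$. Restricting \eqref{eq:certificate} to the vectors with $s_k\geq a$ gives, for every $i\leq d$,
\begin{equation}\label{eq:label}
\ell_i(Y)=\min\Big(\{\ell_i(U(c,a)):c\in C\}\cup\{(s^j_i,j):s^j\in G,\ s^j_k\geq a\}\Big).
\end{equation}
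Overlaps in \eqref{eq:certificate} do no harm here, since a label is a minimum.

\paragraph{Treatment of $X$ at stage $k$.}
\begin{enumerate}
\item If $X$ has no stored certificate, get one from $\mathcal T_{k-1}$, and store it for the later stages if $G=\emptyset$. Set $Z\leftarrow X$.
\item Set $a\leftarrow Z_k+1$ and find $U(c,a)$ for all $c\in C$. The labels of $Y=\lambda_k(X,a)=Z^{+k}$ can now be queried through \eqref{eq:label}.
\item If $\ell_k(Y)=(h,0)$, set $Z^{+k}\leftarrow\top$ and go to step 6.
\item Run \textsc{Locate}. If it returns a coordinate $i$, set $Z^{+k}\leftarrow U(i,a)$ and go to step 6.
\item Otherwise, query all labels of $Y$ and create its record. Set $Y^{+i}\leftarrow U(i,a)$ for all $i<k$, and $Z^{+k}\leftarrow Y$. Set $Z\leftarrow Y$ and go to step 2.
\item Register $X$ for $k$, and register the new elements for all $i\leq k$.
\end{enumerate}

The task of \textsc{Locate} is to find a coordinate $i<k$ with $Y_i>X_i$, if there is one. It maintains a known focal point $B\geq Y$ (initially $\top$), which limits the coordinates worth querying.

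\paragraph{\textsc{Locate}.} Set $B\leftarrow\top$. While $\gamma=\sum_{i<k}(B_i-X_i)$ is positive:
\begin{enumerate}
\item Draw $i<k$ with probability $(B_i-X_i)/\gamma$, and query $\ell_i(Y)$.
\item If $Y_i>X_i$, return $i$.
\item Look up the $i$-key $(U(i,a),\ell_i(Y))$ in the register. If it is absent, leave the loop. Otherwise, replace $B$ by the element stored there.
\end{enumerate}
After the loop, return ``none''.

\begin{proposition}[\textit{Recognition of a known focal point}]\label{prop:locate}
The probabilities used by \textsc{Locate} are nonnegative. It returns a coordinate $i<k$ with $Y_i>X_i$ whenever one exists, and ``none'' otherwise. Its number $R$ of iterations satisfies $R<d$ and, conditionally on the past, $\mathbb E[2^R]\leq dh$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:locate}.
\end{proof}

\begin{example}
Let $S=\{110,101,011\}$. The focal point $X=000$ has the certificate $(\{1,2\},\emptyset)$. At stage 3, the elements $X^{+1}=100$ and $X^{+2}=010$ are treated before $X$, so $U(1,1)=101$ and $U(2,1)=011$ are known. Equation \eqref{eq:label} then gives $X^{+3}=001$ without any access to $S$.
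\end{example}

\subsection{Main results}

\begin{theorem}[\textit{Focal points and gaps in almost linear time}]\label{thm:main}
Let $S$ be a set of $K$ vectors in $\{0,\dots,h-1\}^d$, with $d\geq2$ and $2\leq h\leq K$. Let $t\geq1$, and put
\[
T_0=d^3hK^t\log^2K,\qquad T_1=d^{1+1/t}\log(dK)\log(dh).
\]
The procedure of Section \ref{sec:procedure} always computes the set $M$ of focal points of $S$ and all their successors.
\begin{enumerate}[label=(\alph*)]
\item It takes expected time $O(T_1|M|+T_0)$ and uses $O((d+\log h)|M|+T_0)$ words.
\item With an output queue, it lists $M$ without repetition. With probability at least $1-2^{-dK}$, the preprocessing takes time $O(T_0)$ and every delay is $O(T_1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The successors are all that is needed to write down the transformations. For $h=2$, the program below is that of \cite{bjorklund,emt}.

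\begin{corollary}[\textit{Zeta and M\"obius transformations}]\label{cor:zeta}
Within the bound of Theorem \ref{thm:main}(a), one obtains programs of at most $d|M|$ additions or subtractions for the zeta and M\"obius transforms of an arbitrary function on $M$, both in $(M,\geq)$ and in $(M,\leq)$.
\end{corollary}
\begin{proof}
Let $g_k(X)$ be the sum of $f(Y)$ over the $Y\in M$ such that $Y\geq X$ and $Y_i=X_i$ for all $i>k$. Then $g_0=f$, and $g_d$ is the zeta transform in $(M,\geq)$. The terms of $g_k(X)$ with $Y_k=X_k$ add up to $g_{k-1}(X)$. The others are those with $Y\geq U$, where $U=X^{+k}$. They add up to $g_k(U)$ if
\[
U\neq\top\quad\text{and}\quad U_i=X_i\ \text{ for all }i>k,
\]
and there are none otherwise. As $U\geq X$, the prefix sums decide this condition in constant time.

So we start from $g=f$ and, for $k=1,\dots,d$ and for $X$ by decreasing $|X|$, execute $g(X)\leftarrow g(X)+g(U)$ when the condition holds. Running these instructions backwards with subtractions gives the M\"obius transform. Reversing either program and exchanging $X$ and $U$ in each instruction transposes its matrix, which gives the transforms in $(M,\leq)$.
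\end{proof}

\begin{corollary}[\textit{Hasse diagram}]\label{cor:hasse}
The Hasse diagram of $M$ is obtained within the same bound.
\end{corollary}
\begin{proof}
We use a counting test, as in \cite{nourine}. If $Y\in M$, $Y\geq X$ and $Y_i>X_i$, then $X<X^{+i}\leq Y$. So every element covering $X$ is a successor of $X$. For the same reason, a successor $U\neq\top$ covers $X$ if and only if $X^{+i}=U$ for every $i$ with $U_i>X_i$. This means that the sum of $U_i-X_i$ over the $i$ with $X^{+i}=U$ equals $|U|-|X|$. With one counter per record, all these sums take time $O(d)$ for each $X$.
\end{proof}

Certificates also reduce the arithmetic itself when $f$ is supported on $S$, as a mass function is. The price is a quasi-polynomial additive term. The next statement concerns the length of a program, not the time needed to find it.

\begin{theorem}[\textit{Zeta transform from the support}]\label{thm:support}
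Let $0<\delta\leq1$ and $\rho=\lceil2^{1/\delta}\ln d\rceil$. There is a program of
\[
O\big(K^\delta|M|+K^{\rho+1}\big)
\]
additions and subtractions that computes $g(X)=\sum_{s\in S(X)}f(s)$ for all $X\in M$, from the values of an arbitrary function $f$ on $S$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:support}.
\end{proof}

\section{Discussions}\label{sec:discussion}

\subsection{General usage}

The term $T_0$ is absorbed as soon as $|M|\geq d^2hK^t\log K$. If a quasi-polynomial $T_0$ is acceptable, the choice $t=\log_2d$ leaves a cost of $O(d\log(dK)\log(dh))$ per focal point.

The factor $d$ cannot be avoided, since the table of successors has $d|M|$ entries. Nor can it be avoided for the Hasse diagram. Indeed, the set $\Omega$ and its $d=n$ subsets of size $n-1$ generate $2^\Omega$, whose diagram has $d|M|/2$ edges.

Here are three uses of Theorem \ref{thm:main} and Corollary \ref{cor:hasse}. In each of them $\delta>0$ is fixed, the time is expected, and a polynomial in the size of the input is to be added.
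\begin{itemize}
\item \textit{Concept lattices and face lattices.} Consider an incidence relation with sides of sizes $n\leq K$. Its lattice, with each element written as a subset of the smaller side, is built in time $O(n^{1+\delta}\log K)$ per element.
\item \textit{Unions of sets.} By complementation, the unions of $K$ subsets of an $n$-element set are found at the same cost. By Theorem \ref{thm:main}(b), this is also a bound on the delay with high probability. As $\log_2K\leq n$, it is polynomial in $n$ alone, as asked in \cite{capelli}.
\item \textit{Lcm-lattices} \cite{lcm}. After reversing the order of the exponents, the least common multiples of $K$ monomials in $d$ variables are focal points. They are found in time $O(d^{1+\delta}\log^2K)$ each. An encoding by sets could require a frame of size of order $dK$.
\end{itemize}

There are three limits. The bound may bring no gain when $|M|$ is close to $K$. The memory grows with $|M|$, unlike that of \cite{mary}. Finally, only the correctness is deterministic: the time bound relies on the random draws of \textsc{Locate}.

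\subsection{Dempster-Shafer Theory}

Let $S$ contain the focal sets of a mass function $m$. On $M$, the commonality function $q$ is the zeta transform of $m$. For any other $A\subseteq\Omega$, we have $q(A)=q(\cl(A))$, with $q(\top)=0$. If $m(\Omega)>0$, the conjunctive weight function $w$ equals 1 outside $M$, and on $M$ its inverse is the multiplicative M\"obius transform of $q$ \cite{focal,emt}.

Corollary \ref{cor:zeta} therefore yields each of the conversions $m\leftrightarrow q$ and $q\leftrightarrow w$ on $M$. Starting from the focal sets, and counting arithmetic operations at unit cost, the expected time is
\[
O\big(n^{1+1/t}\log(nK)\log n\cdot|M|+n^3K^t\log^2K\big).
\]
By complementation, the same holds for the implicability function and, if $m(\emptyset)>0$, for the disjunctive weight function. In that case $M$ is the set of unions of focal sets.

To combine $r$ sources by Dempster's rule, take for $S$ the set of all their focal sets. The unnormalized combination is supported on $M$, and its commonality function is the product of those of the sources. So the construction is run once, and is followed by $O(rn|M|)$ arithmetic operations.

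Finally, suppose that $K$ is polynomial in $n$. For every fixed $\delta>0$, Theorem \ref{thm:support} then gives a program for $m\to q$ with $O(n^\delta|M|)+n^{O(\log n)}$ operations. For large $M$, the $n$ operations per focal point of the EMT bound are thus far from necessary for this conversion. This does not conflict with the optimality result of Kennes \cite{kennes}, which concerns arbitrary input functions and programs without subtraction.

\section{Conclusion}\label{sec:conclusion}

We have shown that, up to an additive polynomial term, the focal points and the arrows of their Efficient M\"obius Transformations can be found in expected time almost linear in the size of the output. The number of focal sets enters the cost per focal point only through logarithms, and a general distributive lattice enters only through its width. It remains open whether a similar bound holds without the additive term, deterministically, or, for the listing of focal points, in polynomial space.

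\appendix
\section{Proofs about the construction of focal points}\label{sec:proofs}

\subsection{Proposition \ref{prop:tree}}\label{app:tree}

\begin{proof}
Put $\theta=\min\{1/2,\,d^{-1/t}\}$, so that $d\theta^t\leq1$ and $1/\theta\leq2d^{1/t}$.

\textit{The tree.} A node is a pair $(G,p)$, where $p$ is a vector with $p_i=0$ for $i>k$, and $G\subseteq S(p)$. The root is $(S,0)$. A node with $G=\emptyset$ is a leaf, represented by a null pointer. The other nodes are of two kinds.
\begin{itemize}
\item The node is \textit{dense} if, for some $i\leq k$, more than $\theta|G|$ members of $G$ have $s_i>p_i$. Fix such an $i$. Let $a$ be the largest integer such that more than $\theta|G|/2$ members of $G$ have $s_i\geq a$. Then $a>p_i$. The node has an \textit{upper} child $(\{s\in G:s_i\geq a\},\,p\vee ae_i)$ and a \textit{lower} child $(\{s\in G:s_i<a\},\,p)$.
\item Otherwise the node is \textit{sparse}. For each $i\leq k$, it has a child $(\{s\in G:s_i>p_i\},\,p+e_i)$.
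\end{itemize}

\textit{Its depth.} Consider a path from the root. A lower step multiplies $|G|$ by less than $1-\theta/2$, so there are at most $1+(2\ln K)/\theta$ lower steps. A step from a sparse node multiplies $|G|$ by at most $1/2$, so there are at most $1+\log_2K$ such steps.

After an upper step from $(G,p)$ on coordinate $i$, at most $\theta|G|/2$ members of $G$ exceed the new value of $p_i$, by the maximality of $a$. Further down, $p_i$ can only increase and the set can only shrink. So a later dense node that uses coordinate $i$ has a set $G'$ with $\theta|G'|<\theta|G|/2$. Each coordinate therefore has at most $1+\log_2K$ upper steps. Altogether, the depth is $O(d\log K)$.

\textit{Its size.} At every node, the sets $G'$ of the children satisfy $\sum|G'|^t\leq|G|^t$. At a dense node, this is because they partition $G$. At a sparse node, the sum is at most $d\,(\theta|G|)^t$. Hence $\sum|G|\leq\sum|G|^t\leq K^t$ on each level, and
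\begin{equation}\label{eq:size}
\sum_{\text{all nodes}}|G|=O(dK^t\log K).
\end{equation}
With linear-time selection, a nonempty node is processed in time $O(d|G|)$. This gives the construction time.

\textit{The query.} Given $X\in M_k$, we walk down from the root, starting with $C=\emptyset$.
\begin{itemize}
\item At a dense node, we go to the upper child if $X_i\geq a$. Otherwise, we add $i$ to $C$ and go to the lower child.
\item At a sparse node, we go to the child of the first $i\leq k$ with $X_i>p_i$, and we stop if there is none.
\item At a leaf, we stop.
\end{itemize}
We return $C$ and the set $G$ of the last node. Throughout the walk,
\[
p\leq X\qquad\text{and}\qquad S(X)\subseteq G\cup\bigcup_{c\in C}S(X^{+c}).
\]
Indeed, only a lower step can remove a member $s$ of $S(X)$ from $G$, and then $s_i\geq a>X_i$, so $s\in S(X^{+i})$.

If we stop at a leaf, this proves \eqref{eq:certificate} with $G=\emptyset$. If we stop at a sparse node, then $X$ agrees with $p$ on the first $k$ coordinates. So $X=\cl(p)$ by \eqref{eq:prefix}, and $G\subseteq S(p)=S(X)$, which again gives \eqref{eq:certificate}. This also shows that at most one $X\in M_k$ stops at a given sparse node. The bound on $\sum|G_X|$ thus follows from \eqref{eq:size}.

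Finally, $|C|$ is at most the number of lower steps. The walk spends time $O(1)$ at each of $O(d\log K)$ dense nodes and time $O(d)$ at each of $O(\log K)$ sparse nodes.
\end{proof}

\subsection{Proposition \ref{prop:locate}}\label{app:locate}

\begin{proof}
When \textsc{Locate} is called, we have $Y\in M_k$ and $Y\geq X$, and all registered elements lie in $M_k$. Say that a vector is \textit{high} if it exceeds $X$ in some coordinate less than $k$.

\textit{One lookup.} Let $i<k$ satisfy $Y_i=X_i$. By \eqref{eq:U}, the key looked up in step 3 is the $i$-key of $Y$. Let $B^{(i)}$ be the element stored under it, if there is one. Since $B^{(i)}$ has this key,
\begin{equation}\label{eq:below}
B^{(i)}\leq Y^{+i}\qquad\text{and}\qquad B^{(i)}_i=X_i.
\end{equation}
If $Y$ is high, then it is finished by \eqref{eq:order}, so $B^{(i)}$ exists. We claim that
\begin{equation}\label{eq:above}
\text{if $Y$ or $B^{(i)}$ is high, then $B^{(i)}\geq Y$.}
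\end{equation}
Indeed, by Lemma \ref{lem:keys}, the element $B'=\cl(Y\vee B^{(i)})$ is in $M_k$ and has the same key. It is high and satisfies $B'\geq X$, so it is finished by \eqref{eq:order}, hence registered for $i$. The rule of the register gives $|B^{(i)}|\geq|B'|$. As $B'\geq B^{(i)}$, we get $B^{(i)}=B'\geq Y$.

\textit{Correctness.} At the start of each iteration, we have $B\geq Y$. This is clear for $B=\top$. Later, $\gamma>0$ implies that $B$ is high, and \eqref{eq:above} applies. In particular, the numbers $\gamma_i=B_i-X_i$ are nonnegative.

Suppose that $i$ is drawn and that the loop continues. Then $B_i>X_i=Y_i$, so $B\geq Y^{+i}\geq B^{(i)}$. By \eqref{eq:below}, $\gamma_i$ drops to zero, and no other $\gamma_j$ increases. Hence $R\leq k-1$.

If $Y$ is high, every lookup succeeds and returns an element above $Y$. So $\gamma$ stays positive, and the loop can only end at step 2. If $Y$ is not high, step 2 never returns, and the answer is ``none''.

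\textit{Number of iterations.} Fix the state at the start of an iteration, and consider only the coordinates with $\gamma_i>0$. Say that $j$ \textit{survives} $i$ if the loop continues after drawing $i$ and $B^{(i)}_j>X_j$. No coordinate survives itself.

Nor can two coordinates survive each other. For then $Y_i=X_i$ and $Y_j=X_j$. From $B^{(i)}\geq Y$ and $B^{(i)}_j>Y_j$, we would get $B^{(i)}\geq Y^{+j}\geq B^{(j)}$. Hence $B^{(j)}_i\leq B^{(i)}_i=X_i$, which contradicts that $i$ survives $j$.

Let $\gamma'$ be the next value of $\gamma$, with $\gamma'=0$ if the loop ends. Each unordered pair of coordinates contributes at most once to the first sum below, so
\[
\mathbb E[\gamma']\;\leq\;\sum_i\frac{\gamma_i}{\gamma}\sum_{j\text{ survives }i}\gamma_j\;\leq\;\frac{\gamma^2-\sum_i\gamma_i^2}{2\gamma}\;\leq\;\frac{\gamma-1}{2}.
\]
It follows by induction on $\gamma$ that the number $R$ of remaining iterations satisfies $\mathbb E[2^R]\leq\gamma+1$. This holds for $\gamma=0$. Otherwise $\gamma'<\gamma$, and $\mathbb E[2^R]\leq2\,\mathbb E[\gamma'+1]\leq\gamma+1$. Initially, $\gamma+1\leq(d-1)h+1\leq dh$.
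\end{proof}

\subsection{Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
\textit{Correctness.} We use induction on the stages and, within a stage, on the order of treatment. Steps 2 to 5 follow the $k$-path of $X$. By Proposition \ref{prop:locate} and Lemma \ref{lem:fibres}(c), step 5 is executed exactly once for each element of the fibre other than $X$. The fibres partition $M_k$, and $X$ is the only element of its fibre in $M_{k-1}$. So each element of $M_k\setminus M_{k-1}$ is created exactly once. Its labels are correct by \eqref{eq:label}, and the pointers are correct by \eqref{eq:U}. After step 6, the fibre is finished. Stage $d$ thus ends with $M$ and all successors.

\textit{Data structures.} The record of $U$ has one balanced search tree for each $i$. This tree stores the $i$-keys $(U,(s^j_i,j))$, ordered by $j$. A register operation therefore takes time $O(\log K)$.

When a fibre is finished at stage $k$, we go through it from its last element to its first. We give each element pointers to the terms at distance $1,2,4,\dots$ on its $k$-path, overwriting those of the previous stage. This takes time $O(\log h)$ per element. By Lemma \ref{lem:fibres}(a), each $U(i,a)$ is then found in time $O(\log h)$.

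In \textsc{Locate}, $\gamma$ is a difference of two prefix sums. To draw $i$, we draw a uniform integer in $\{1,\dots,\gamma\}$. We then locate it by binary search in the nondecreasing sequence of differences between the prefix sums of $B$ and of $X$. This takes time $O(\log d)$.

The records, the registers, the stored certificates and the trees fit in the stated space.

\textit{Costs that do not depend on $|M|$.} The $d$ trees are built in time $O(d^3K^t\log K)$. By Proposition \ref{prop:tree}, the sizes of the sets $G$ used in all treatments add up to $O(d^2K^t\log K)$. This also bounds the number of tree queries that return a nonempty $G$, so these queries cost $O(d^3K^t\log^2K)$.

A treatment executes step 2 at most $h$ times, and each execution is followed by $O(d)$ label queries. So all the scans of sets $G$ in \eqref{eq:label} cost $O(d^3hK^t\log K)$. The order of treatment is obtained by bucket sort on $|X|$, and the buckets of all stages cost $O(d^2h)$. All these terms, and the initialization, are $O(T_0)$.

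\textit{The other costs.} Put $\tau=d^{1/t}\log(dK)$, so that $T_1=d\tau\log(dh)$. Apart from the scan of $G$, a label query costs $O(\tau)$. So does an iteration of \textsc{Locate}, since $h\leq K$.

Consider any moment at which $N$ focal points have been created, or are being created. Each of them costs $O(d\tau)$ for its record, its initial pointers, its registrations, and at most one tree query that returns $G=\emptyset$. Step 2 is executed at most once for each pair $(Z,k)$, hence at most $dN$ times so far. Apart from \textsc{Locate}, each such pair costs $O(\tau\log h)$, including its share of the sorting and its path pointers. Let $R_1,\dots,R_\nu$ be the numbers of iterations of the calls to \textsc{Locate} started so far. Then $\nu\leq dN$, and the elapsed time is
\begin{equation}\label{eq:time}
O\big(T_0+T_1N+\tau(R_1+\dots+R_\nu)\big).
\end{equation}

(a) By Proposition \ref{prop:locate} and Jensen's inequality, each $R_j$ has conditional expectation at most $\log_2(dh)$. Taking $N=|M|$ in \eqref{eq:time} gives the expected time.

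(b) By Proposition \ref{prop:locate}, the products $\prod_{j\leq\nu}\big(2^{R_j}/(dh)\big)$ form a nonnegative supermartingale that starts at 1. By the maximal inequality, they ever exceed $2^{dK}$ with probability at most $2^{-dK}$. Outside this event,
\[
R_1+\dots+R_\nu\leq\nu\log_2(dh)+dK\qquad\text{for all }\nu.
\]
We have $\tau dK=O(T_0)$. So, by \eqref{eq:time}, there is a constant $c$ such that the elapsed time is at most $c(T_0+T_1N)$ at every moment.

We conclude by the usual buffering argument (see e.g.\ \cite{comin}). Each new focal point is put in a queue. The $N$-th one is output after $c(T_0+T_1(N+1))$ steps of the procedure, or as soon as it is available if that is later. When the procedure ends, the queue is emptied. Outside the above event, no focal point is late. Each is written in time $O(d)$, and $T_1=O(T_0)$, which gives the stated preprocessing time and delay.
\end{proof}

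\subsection{Theorem \ref{thm:support}}\label{app:support}

\begin{proof}
At most $K^\rho$ focal points are meets of at most $\rho$ members of $S$. For these, we compute $g$ directly, with at most $K^{\rho+1}$ additions in total.

Let $X$ be any other focal point, and let $G$ be a nonempty subset of $S(X)$. Let $p_i$ be the proportion of members of $G$ with $s_i>X_i$. Draw $\rho$ members of $G$ uniformly and independently. Their meet is strictly greater than $X$, so there is a coordinate in which they all exceed $X$. The union bound gives $\sum_ip_i^\rho\geq1$. Hence, for some $i$,
\[
p_i\;\geq\;d^{-1/\rho}\;\geq\;1-\frac{\ln d}{\rho}\;\geq\;1-2^{-1/\delta}.
\]
Starting from $G=S(X)$, we repeatedly add such a coordinate $i$ to a set $C$ and remove $S(X^{+i})$ from $G$, until $G$ is empty. Each step multiplies $|G|$ by at most $2^{-1/\delta}$. We thus obtain a certificate $(C,\emptyset)$ of $X$ with $|C|\leq1+\delta\log_2K$.

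Inclusion-exclusion applied to \eqref{eq:certificate} now gives
\[
g(X)=\sum_{\emptyset\neq I\subseteq C}(-1)^{|I|+1}\,g\Big(\cl\Big(X+\sum_{c\in I}e_c\Big)\Big),\qquad\text{where }g(\top)=0.
\]
This sum has fewer than $2^{|C|}\leq2K^\delta$ terms, and all its arguments are strictly greater than $X$. Evaluating $g(X)$ by decreasing $|X|$ gives the program.
\end{proof}

\end{document}
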